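# LINEAR DEPENDENCE TESTING WITH SMALL ENTRIES AND WITH SMALL SUBDETERMINANTS

Claude

*Autonomous unpublished manuscript*

Checking whether an $m\times n$ matrix has $m$ linearly dependent columns is NP-complete even for 0–1 matrices. For integer matrices it can nevertheless be done in time polynomial in the input length and in the largest absolute value $\Delta$ of an $m\times m$ minor. The reason is that the absence of such columns forces $\binom nm\le(n\Delta)^5$, which is best possible apart from the exponent.

Linear dependence, general position, full spark, strongly NP-complete, bounded subdeterminants

## 1. Dependence testing

Let $A$ be an integer matrix of order $m\times n$ and rank $m<n$. Call $A$ *generic* if every $m$ of its columns are linearly independent. *Dependence testing* is the problem of deciding whether $A$ fails to be generic. Write

$$\Delta=\max\{|\det A_S| : |S|=m\},$$

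where $A_S$ consists of the columns indexed by $S$.

Chandrasekaran, Kabadi and Murty [4] end their paper with this problem. They note that it is easy for unimodular matrices and leave the general case open. Khachiyan [11] proved it NP-complete; see also [5,6]. These proofs use Vandermonde-type matrices with exponentially large entries, so they do not tell how far unimodularity can be relaxed. The related problem of degeneracy testing is strongly NP-complete [8], but there the constraint matrix may have many singular submatrices whatever the answer. In a negative instance of dependence testing, every maximal minor must be nonzero.

On the positive side, Artmann et al. [1] showed that generic matrices with fixed $\Delta$ have few columns. Kriepke, Kyureghyan and Schymura [13] improved this to a bound linear in $\Delta$ and a bound of the form $m^{O(1)}\Delta^{2/m}$. These bounds do not make the number of bases polynomial in $n$ and $\Delta$. For $n=2m$, that requires showing that $\Delta$ is exponential in $m$.

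We show that small entries do not make the problem easy (Theorems 1 and 2), while small subdeterminants do (Corollary 2). Theorems 3 and 4 estimate the least $\Delta$ of a generic matrix of any given order. To our knowledge, neither strong NP-completeness nor an algorithm polynomial in $\Delta$ was known.

We reduce from the NP-complete subset sum problem [9,10]. Its data are positive integers $d_1,\dots,d_a;d_0$, and it asks for a set $I\subseteq\{1,\dots,a\}$ with $\sum_{i\in I}d_i=d_0$. Let $L$ be the length of the instance, which we may assume large. Take $n=L^b$, where $b\ge5$ is a fixed integer, and a prime $p>n^2$ bounded by a fixed polynomial in $n$. Put $d_j=0$ for $j>a$, and

$$r=a+1,\qquad K=2a^2+2a+1,\qquad t_j=j+pd_j,\qquad T=K+pd_0 .$$

We use a variant of Erickson's curve [6],

$$\varphi(z)=(1,z,\dots,z^{r-2},\,z^r-Tz^{r-1})^{\mathrm T}.$$

Reducing $z^r$ modulo $\prod_i(z-z_i)$ gives

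$$\det[\varphi(z_1),\dots,\varphi(z_r)]=\Big(\sum_i z_i-T\Big)\prod_{i<j}(z_j-z_i).\tag{1}$$

Call an integer matrix $W=[w_1,\dots,w_n]$ *admissible* if $w_j=\varphi(t_j)$ for $j\le K$, and

$$w_j\equiv c_j\varphi(j),\qquad c_j\not\equiv0\pmod p\tag{2}$$

for $j>K$. Then (2) also holds for $j\le K$, with $c_j=1$. The plan is to choose the last $n-K$ columns so that the null space of $W$ has a basis of 0–1 vectors.

**Lemma 1.** *Let $W$ be admissible. Any $r$ columns of $W$, at least one of which has index above $K$, are independent modulo $p$. Over the rationals, $W$ has $r$ dependent columns iff the subset sum instance has a solution.*

**Proof.** Let $|S|=r$. By (1) and (2), $\det W_S$ is congruent modulo $p$ to a unit times $\sum_{j\in S}j-K$. As $p>n^2$, it vanishes modulo $p$ only if $\sum_{j\in S}j=K$. In that case $S\subseteq\{1,\dots,K\}$, and by (1) we have $\det W_S=0$ iff $\sum_{j\in S}d_j=d_0$.

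It remains to extend a solution $I$ to such a set $S$. Add $a-|I|$ indices from $\{a+1,\dots,2a\}$. The resulting $a$ indices have a sum $s\le2a^2$. Now add the index $K-s$, which exceeds $2a$. ∎

**Lemma 2.** *Let $J\subseteq\{K+1,\dots,n\}$ with $|J|\ge r+1$, and let $u\in\mathbf Z^r$. In polynomial time one can find integer vectors $w_j$, $j\in J$, which satisfy (2), have sum $u$, and have $\|w_j\|_\infty\le\|u\|_\infty+np$.*

**Proof.** Pick distinct $j_0,\dots,j_r\in J$, and put $c_j=1$ for the other indices in $J$. By Lemma 1, any $r$ of the vectors $\varphi(j)$, $j\in J$, are independent modulo $p$. So the congruence $\sum_{j\in J}c_j\varphi(j)\equiv u$ determines each of $c_{j_1},\dots,c_{j_r}$ as an affine function of $c_{j_0}$ with nonzero slope. At most $r+1<p$ values of $c_{j_0}$ make some coefficient zero. Choose any other value.

For $j\ne j_0$, let $w_j$ be the least nonnegative residue of $c_j\varphi(j)$. Put $w_{j_0}=u-\sum_{j\in J\setminus\{j_0\}}w_j$. ∎

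**Theorem 1.** *Dependence testing is NP-complete for 0–1 matrices. For every fixed $\varepsilon>0$, it is NP-hard for 0–1 matrices whose first row consists of ones and whose subdeterminants of all orders are at most $2^{n^\varepsilon}$ in absolute value.*

**Proof.** A dependent set of columns is a certificate, so the problem is in NP.

Let $H$ be the least integer with

$$2^H>np+\sum_{j\le K}\|\varphi(t_j)\|_\infty .$$

Then $H=O(L^2)$. In $\{K+1,\dots,n\}$ choose disjoint *blocks*

$$J(i,h,\pm,k),\qquad 1\le i\le r,\quad 0\le h\le H,\quad k\in\{1,2\},$$

each of size $r+1$. We call $k$ the *copy* of the block. The blocks use $g=4r(r+1)(H+1)=O(L^4)$ indices, so at least $r+1$ indices above $K$ are left over.

By Lemma 2, choose the columns in $J(i,h,\pm,k)$ to have sum $\pm2^he_i$, where $e_i$ is the $i$th unit vector. Choose the leftover columns to have sum $-\sum_{j\le K}\varphi(t_j)$. This gives an admissible $W$ whose entries are less than $2^{H+1}$ in absolute value.

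The columns of $W$ sum to zero over each of the following sets:

(a) the whole set $\{1,\dots,n\}$;

(b) $J(i,h,+,k)\cup J(i,h,-,k')$, for all $i,h,k,k'$;

(c) $J(i,h,+,1)\cup J(i,h,+,2)\cup J(i,h+1,-,1)$, for all $i$ and $h<H$;

(d) for each $j$, the union of $\{j\}$ and the blocks given by the signs and binary digits of the entries of $-w_j$, all taken from a copy that does not contain $j$.

We claim that the incidence vectors of these sets span the null space of $W$ modulo $p$. Suppose $x\in\mathbf F_p^n$ sums to zero over each set, and let $y_i$ be its sum over $J(i,0,+,1)$. By (b), (c) and induction on $h$, its sum over $J(i,h,\pm,k)$ is $\pm2^hy_i$. Then (d) gives $x_j=y^{\mathrm T}w_j$ for all $j$. So $x$ is in the row space of $W$, and the claim follows.

By Lemma 1, $W$ has rank $r$ modulo $p$. We can therefore select $m=n-r$ of the incidence vectors, starting with (a), that are independent modulo $p$. Let them be the rows of $A$. They are also independent over the rationals, so they form a basis of the rational null space of $W$. The whole construction takes polynomial time.

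Let $|S|=r$. The $m$ columns of $A$ outside $S$ are dependent iff some nonzero combination of the rows of $A$ vanishes outside $S$. This holds iff $W_S$ is singular. By Lemma 1, $A$ fails to be generic iff the subset sum instance has a solution.

Finally, a column of $A$ outside the blocks has at most one 1 below the first row. By Hadamard's inequality, subdeterminants avoiding the first row are at most $n^{g/2}$ in absolute value. Expansion along the first row bounds the others by $n^{1+g/2}$. This is at most $2^{n^\varepsilon}$ for large $L$ if we take $b>4/\varepsilon$. ∎

Deleting the first row of $A$ turns linear dependence into affine dependence. Replacing every row $v$ after the first by $(1,\dots,1)-2v$ preserves the row space. These two operations give the following.

**Corollary 1.** *Given $d$ and a list of vertices of the cube $\{0,1\}^d$, it is NP-complete to decide whether $d+1$ of them lie on a hyperplane. Dependence testing is also NP-complete for matrices with entries $\pm1$.*

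## 2. Matrices with many columns

The matrices in Theorem 1 are nearly square. If polynomially bounded entries are allowed, they can be made much wider.

**Theorem 2.** *Fix an integer $c\ge2$. Dependence testing is NP-complete for matrices of order $m\times n'$ with $n'=cm$ and with nonnegative integer entries below $2(n')^3$. The same holds with $n'=m^c$.*

**Proof.** Carry out the preceding construction with $b=5$ and $(n')^3<p<2(n')^3$. Note that $n'\ge2m\ge n$. We append $n'-n$ columns to $A$ without creating a new singular submatrix of order $m$. All calculations are modulo $p$.

Put $P(z)=\prod_{j=1}^n(z-j)$ and $\sigma=1+\dots+n$. For $f=\sum_{i\le n}f_iz^i$, Lagrange interpolation of $f-f_nP$ gives

$$\sum_{j=1}^n\frac{f(j)}{P'(j)}=f_{n-1}+\sigma f_n.\tag{3}$$

Define

$$\psi(z)=(1,z,\dots,z^{m-2},\,z^m-(\sigma-K)z^{m-1})^{\mathrm T},$$

and let $\Psi$ have the columns $\psi(j)/(c_jP'(j))$, $1\le j\le n$. It has rank $m$, because a nonzero polynomial of degree at most $m$ cannot have $n$ roots.

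The product of the last components of $\varphi$ and $\psi$ begins $z^n-\sigma z^{n-1}$. Every other product of a component of $\varphi$ and one of $\psi$ has degree at most $n-2$. So (2) and (3) give $\Psi W^{\mathrm T}=0$. Hence $A=G\Psi$ for an invertible $G$, which can be found by elimination.

Append to $A$ the least nonnegative residues of $G\psi(\sigma+i)$, $1\le i\le n'-n$. Every column is now a nonzero multiple of $G\psi(z)$, with distinct labels $z$ between 1 and $(n')^2$. If $m$ columns include a new one, the sum of their labels lies strictly between $\sigma$ and $p$. It is therefore not congruent to $\sigma-K$. By the analogue of (1) for $\psi$, these columns are independent. ∎

## 3. Bounded subdeterminant problem

From now on $m<n$ are arbitrary positive integers, and

$$r=\min(m,n-m),\qquad \tau=n/r\ge2,\qquad N=\binom nm .$$

We use the standard estimates $\tau^r\le N\le\min\{(e\tau)^r,\tau^{2r}\}$. The last one follows from the entropy bound on $N$, since $-(1-x)\ln(1-x)\le-x\ln x$ for $0<x\le1/2$.

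Konyagin and Sudakov [12] bound the width of a generic matrix with small *entries* by finding an integer combination of its rows with many zeros. We look for such a vector too, but by averaging over the whole lattice with Gaussian weights, a tool taken from Banaszczyk [2]. Only the determinant of the lattice then matters.

**Lemma 3.** *Let $\Lambda\subseteq\mathbf Z^n$ be a lattice of rank $r$, $1\le r\le n/2$, in which every nonzero vector has at most $r-1$ zero coordinates. Then*

$$\det\Lambda\ge\frac1n\left(\frac{\tau^{3/2}}{1.01}\right)^r .$$

**Proof.** Put $y=\tau/1.01$ and $s=y\sqrt\tau$. For a discrete set $X$, let $\rho(X)=\sum_{v\in X}e^{-\pi\|v\|^2/s^2}$. If $\Gamma$ is a lattice of rank $k$, with dual $\Gamma^*$, and $z$ is in its span, the Poisson summation formula says

$$\rho(\Gamma+z)=\frac{s^k}{\det\Gamma}\sum_{u\in\Gamma^*}e^{-\pi s^2\|u\|^2}\cos(2\pi u^{\mathrm T}z).$$

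Consequently

$$\rho(\Gamma)\ge s^k/\det\Gamma,\qquad\rho(\Gamma+z)\le\rho(\Gamma).\tag{4}$$

It therefore suffices to prove $\rho(\Lambda)\le n$.

Let $\ell_j$ be the length of the orthogonal projection of $e_j$ on the span of $\Lambda$. Then $\sum_j\ell_j^2=r$. Also $\ell_j>0$, since otherwise some nonzero lattice vector would vanish at $j$ and at $r-1$ further coordinates.

Put $\Lambda_j=\{v\in\Lambda:v_j=0\}$. For an integer $h$, the set $\{v\in\Lambda:v_j=h\}$ is either empty or a translate of $\Lambda_j$ at distance $|h|/\ell_j$ from the span of $\Lambda_j$. Applying (4) to each translate gives

$$\rho(\Lambda)\le\theta(s\ell_j)\,\rho(\Lambda_j),\qquad\text{where }\ \theta(x)=\sum_{h\in\mathbf Z}e^{-\pi h^2/x^2}.$$

The zero vector lies in all $n$ lattices $\Lambda_j$, and any other vector lies in at most $r-1$ of them. Hence

$$\rho(\Lambda)\sum_{j=1}^n\frac1{\theta(s\ell_j)}\le\sum_{j=1}^n\rho(\Lambda_j)\le n+(r-1)\rho(\Lambda).\tag{5}$$

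The function $\theta$ is increasing. Poisson summation gives $\theta(x)=x\sum_he^{-\pi h^2x^2}$, which is at most $1.01x$ for $x\ge1.3$. So for all $x>0$,

$$\frac{1.01}{\theta(x)}\ge\min\Big\{\frac1x,\frac1{1.3}\Big\}\ge\frac3{2y}-\frac{x^2}{2y^3}.$$

For $1/x$, the last step is the arithmetic–geometric mean inequality. For $1/1.3$, it follows from $y>1.98$. Since $\sum_j(s\ell_j)^2=ny^2$, we obtain

$$\sum_{j=1}^n\frac1{\theta(s\ell_j)}\ge\frac n{1.01y}=r .$$

Now (5) yields $\rho(\Lambda)\le n$. ∎

**Theorem 3.** *Every generic integer matrix $A$ of order $m\times n$ satisfies*

$$\det(AA^{\mathrm T})\ge\frac1{n^2}\left(\frac{\tau^3}{1.01^2}\right)^r.\tag{6}$$

*Every matrix satisfying (6), generic or not, has*

$$N\le(n\Delta)^5\qquad\text{and}\qquad n\Delta\ge(3\tau/5)^r.\tag{7}$$

**Proof.** Suppose $m\le n/2$. A nonzero combination of the rows of a generic $A$ has at most $m-1$ zeros. So Lemma 3 applies to the lattice generated by the rows, whose determinant is $\det(AA^{\mathrm T})^{1/2}$.

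If $m>n/2$, use instead $\Lambda=\{x\in\mathbf Z^n:Ax=0\}$. Its nonzero vectors have at least $m+1$ nonzero coordinates, and hence at most $r-1$ zeros. The lattices of integer points in a rational subspace and in its orthogonal complement have equal determinants [15]. Thus $\det\Lambda\le\det(AA^{\mathrm T})^{1/2}$, and (6) follows again.

By the Cauchy–Binet formula, $\det(AA^{\mathrm T})\le N\Delta^2$. Together with (6) and $N\le\tau^{2r}$, this gives

$$(n\Delta)^2\ge(\tau/1.01^2)^r\ge\tau^{4r/5}\ge N^{2/5}.\tag{8}$$

Using $N\le(e\tau)^r$ instead gives the second part of (7), because $1.01\sqrt e<5/3$. ∎

**Corollary 2.** *Dependence testing for integer matrices can be done deterministically in time $\Delta^5$ times a polynomial in the input length. The algorithm need not be given $\Delta$, and it finds $m$ dependent columns if they exist.*

**Proof.** Check (6). If it fails, $A$ is not generic. If it holds, there are at most $(n\Delta)^5$ maximal minors, and we compute them all.

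To find a dependent set, delete columns one at a time, as long as some $m$ of the remaining columns are dependent. Deletion does not increase $\Delta$. If the rank drops below $m$, any $m$ remaining columns will do. ∎

So the bound $2^{n^\varepsilon}$ in Theorem 1 cannot be lowered to $2^{n^{o(1)}}$, unless every problem in NP can be solved in time $2^{L^{o(1)}}$ on inputs of length $L$.

**Corollary 3.** *A generic integer matrix with $m\ge2$ rows has at most $6m\Delta^{1/(m-1)}$ columns.*

**Proof.** We may assume $n\ge2m$. Then (7) gives $n^{m-1}\le(5m/3)^m\Delta$, and $(5m/3)^{1/(m-1)}\le10/3$. ∎

For $m\ge3$ this improves the exponent $2/m$ of [13]. For fixed $m$, the order $\Delta^{1/(m-1)}$ is attained [3,12]. An upper bound of that order can also be derived from the covering theorem of Bárány, Harcos, Pach and Tardos [3], but with a factor exponential in $m$.

## 4. Generic matrices with small subdeterminants

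We now show that the first bound in (7) has the right form for all $m$ and $n$. The usual examples of generic matrices are Vandermonde matrices reduced modulo a prime and random matrices with bounded entries [7,12]. For $n=2m$, Hadamard's inequality gives them only $\Delta\le2^{O(m\log m)}$, whereas we need $2^{O(m)}$.

We build an example from random matrices of rank one, added in rounds that halve a bound on the nullity of all square submatrices. The use of geometrically shrinking rounds was suggested by the superconcentrators with which Valiant [16] obtains matrices without zero minors from circuits of linear size.

**Theorem 4.** *There is an absolute constant $C$ such that, for all $1\le m<n$, some generic integer matrix of order $m\times n$ has $\Delta\le N^C$.*

**Proof.** We take $A=[I,B]$. Up to sign, its maximal minors are 1 and the determinants of the $N-1$ nonempty square submatrices of $B$. These submatrices have order at most $r$.

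Start with $B=0$. A *step* adds to $B$ a matrix $uv^{\mathrm T}$, with $u,v$ integer vectors. Its *weight* is $1+\|u\|_1\|v\|_1$. By the Cauchy–Binet formula and Hadamard's inequality, every minor of $\sum_iu_iv_i^{\mathrm T}$ has absolute value at most

$$\sum_S\prod_{i\in S}\|u_i\|_1\|v_i\|_1=\prod_i\big(1+\|u_i\|_1\|v_i\|_1\big).$$

Put $\lambda=\ln N$, so that $r\ln\tau\le\lambda\le n$. We must make all square submatrices nonsingular by steps whose weights have product $e^{O(\lambda)}$.

Let $k$ run down through the powers of two that are at most $r$, ending with $k=1$. Before round $k$, every square submatrix will have nullity at most $4k$. This holds at the start. We show that $4k$ suitable steps bring every nullity below $2k$.

Put $\beta=8\lambda/k^2$. In each step, draw the entries of $u$ and $v$ independently from the distribution

$$\Pr(X=h)=e^{-\beta}(1-e^{-\beta})^h,\qquad h=0,1,2,\dots$$

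No value has probability above $e^{-\beta}$, and the mean is $e^\beta-1\le\beta e^\beta$. A vector with such entries lies in a given subspace of codimension at least $k$ with probability at most $e^{-\beta k}$. Indeed, on that subspace some $k$ coordinates are determined by the others, an observation due to Odlyzko [14].

Fix a square submatrix. A step changes its nullity by at most one. It lowers the nullity whenever the relevant part of $u$ is outside the column space and that of $v$ is outside the row space. Call a step *bad* if it starts at nullity at least $k$ and does not lower it. Given the earlier steps, a step is bad with probability at most $2e^{-\beta k}$. So the probability that some submatrix has $k$ or more bad steps in this round is at most

$$N\,2^{4k}(2e^{-\beta k})^k=2^{5k}N^{-7}\le N^{-2}\le1/4,$$

where we used $2^k\le2^r\le N$.

Suppose a submatrix has $q<k$ bad steps. If every step starts at nullity at least $k$, its final nullity is at most $4k-(4k-q)+q<2k$. Otherwise its nullity is at most $k$ after the last step that starts below $k$. The final nullity is then at most $k+q<2k$.

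The expected product of the weights in the round is at most

$$(1+n\beta e^\beta)^{8k}\le(3n/k)^{16k}e^{64\lambda/k},$$

since $1+n\beta\le(3n/k)^2$. By Markov's inequality, the product is at most twice this bound with probability at least $1/2$. So some outcome meets this weight bound and also brings every nullity below $2k$. Fix it, and go on to the next round.

The values of $k$ are at most $r,r/2,r/4,\dots$, and $x\ln(3n/x)$ is increasing for $0<x\le n$. Over all rounds, the logarithm of the product of the weights is therefore at most

$$\sum_k\Big(\ln2+16k\ln\frac{3n}k+\frac{64\lambda}k\Big)\le r\ln2+32r\ln(6\tau)+128\lambda=O(\lambda).$$

Every square submatrix now has nullity at most one. Its determinant after one more step is thus a nonzero polynomial of degree at most two in the entries of $u$ and $v$. The product of these $N-1$ polynomials has degree less than $2N$, so it is nonzero at some point with coordinates in $\{1,\dots,2N\}$. This last step has weight at most $1+(2nN)^2=e^{O(\lambda)}$, and it makes $A$ generic. ∎

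Applying (8) and Theorem 4 to matrices $[I,B]$ with $n=2m$ gives the following.

**Corollary 4.** *Among square integer matrices of order $m$ with no zero minor of any order, the least possible value of the largest absolute minor lies between $1.4^m/(2m)$ and $4^{Cm}$.*

## 5. Open problems

The hard 0–1 matrices of Theorem 1 have $n-m=o(m)$, and the wider matrices of Theorem 2 have entries that grow with $m$. We do not know whether dependence testing is NP-complete for 0–1 matrices with $n\ge(1+\delta)m$, for some fixed $\delta>0$.

A second question is the best exponent in Theorem 3. By (7), the exponent 5 can be replaced by $1+o(1)$ when $n/r\to\infty$. For $n=2m$, Corollary 4 shows that the least $\Delta$ grows exponentially, but leaves the rate undetermined.
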